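# Exact Convergence Thresholds for Multi-Agent Expected Policy Gradients with Numerical Quadrature

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the expected policy gradient for multi-agent reinforcement learning, each agent integrates the critic over its own action and leaves its teammates' actions at their sampled values. We determine which quadrature rules can replace this integral without destroying convergence. For Gaussian policies and a fixed strongly concave critic with condition number $\kappa$, the actor step is guaranteed to converge for teams of every size if and only if $(\kappa-1)\|\Lambda\|\le\kappa+1$. Here $\|\Lambda\|$ is the norm of the rule on a Gaussian Sobolev space. Above this threshold, a team with a common reward and an exact critic can cycle almost surely from every initial point. For scalar actions, $\Theta(\sqrt\kappa)$ values of the critic per agent are necessary and sufficient, whereas every finite rule that evaluates its gradient fails for every $\kappa>1$. We also find the order of the smallest team for which the usual closed-form update fails, and an exact threshold for gradient rules at each team size.**

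## I. Introduction

Actor-critic algorithms are a standard approach to multi-agent reinforcement learning (MARL) in continuous spaces, and the variance of the actor step is one of their main difficulties. The *expected policy gradient* (EPG) [2] addresses it by integrating over actions. Zhang, Yang and Başar [1] brought the EPG to networked agents that do not know one another's policies. In their algorithm, each agent integrates over its own action only. For Gaussian policies and a quadratic critic, they show that this amounts to differentiating the critic at the agent's mean action and its teammates' sampled actions.

For other critics, the integral is generally replaced by a quadrature rule. Keeping the quadratic formula is one such rule. It gives the actor update of MADDPG [3], with teammates' actions drawn on-policy. Gauss–Hermite quadrature is another, and is used in the same one-variable-at-a-time manner in variational inference [4]. An inexact rule has an effect that is specific to teams. Each agent averages the critic in one way over its own action and in another way over the other actions, so the agents no longer ascend the same function. This raises the question: *which quadrature rules keep a team convergent?*

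Existing results do not answer it. The analysis in [1] assumes exact integration, and later work treats deterministic policies [5] and the variance caused by teammates [6]. Peng et al. [7] show by example that per-agent gradients can stall at a poor policy in a nonconcave game. It is noted in [8] that a shared reward and critic need not make the joint update a gradient field. Policy gradient is known to cycle in general-sum games [9]. General bounds for biased or approximate gradients [10], [11] place the iterates in a neighborhood of the optimum, but do not decide whether they settle. The closest result in spirit is the cycle of the heavy-ball method on a strongly convex function [12], which is caused by momentum.

This paper makes three contributions. First, we give the exact largest condition number that an arbitrary rule tolerates in teams of all sizes. Second, we classify finite rules by this threshold, and find that values and gradients of the critic behave very differently. Third, we give sharp results for teams of a given size. The convergence results concern a fixed critic and independent states. The counterexamples have one state and an exact critic, so improving the consensus or the policy evaluation cannot remove them.

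## II. Preliminaries

In this section, we recall the multi-agent EPG and define quadrature rules for it.

### A. Expected Policy Gradient for MARL

There are $N$ agents with actions $a^i\in\mathbb R^c$. In state $s$, agent $i$ plays
$$a^i=\eta^i+\sigma\xi^i,\qquad \eta^i=\Psi^i(s)\theta^i,$$
where the $\xi^i$ are independent with standard Gaussian law $\gamma$. Other fixed covariances reduce to this case by a change of action coordinates. We write $\Psi$ for the block-diagonal matrix with blocks $\Psi^i$.

Given a critic $Q$, put $q^i(x)=Q(s,\eta^i+\sigma x,a^{-i})$. The EPG of agent $i$ in [1, Theorem 1] is $\sigma^{-1}\Psi^i(s)^\top\Lambda_0q^i$, where
$$\Lambda_0q=\int x\,q(x)\,d\gamma(x)=\int\nabla q\,d\gamma. \tag{1}$$
For quadratic $q$ we have $\Lambda_0q=\nabla q(0)$, which is [1, Corollary 1].

### B. Quadrature Rules

Let $\mathcal C$ be the set of $C^1$ functions on $\mathbb R^c$ whose gradients grow at most linearly.

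**Definition 1.** *A rule is a map $\Lambda q=\int\nu(dx)\nabla q(x)$ on $\mathcal C$ that agrees with $\Lambda_0$ on polynomials of degree at most two. Here $\nu$ is a $c\times c$ matrix of finite signed measures with finite first moments. The norm and the threshold of the rule are*
$$\|\Lambda\|=\sup\Big\{|\Lambda q|:\ q\in\mathcal C,\ \int|\nabla q|^2d\gamma\le1\Big\},\qquad \kappa^*(\Lambda)=\frac{\|\Lambda\|+1}{\|\Lambda\|-1}.$$

Linear functions show that $\|\Lambda\|\ge1$. We set $\kappa^*=\infty$ if $\|\Lambda\|=1$, as is the case for $\Lambda_0$, and $\kappa^*=1$ if $\|\Lambda\|=\infty$.

A rule is *finite* if, for some distinct nodes $x_l$,
$$\Lambda q=\sum_{l=1}^m\big[w_l\,q(x_l)+W_l\nabla q(x_l)\big]. \tag{2}$$
Any expression (2) that vanishes on constants has the integral form in Definition 1, as one sees by integrating $\nabla q$ along segments. We call (2) a *value rule* if all $W_l=0$, and a *gradient rule* if all $w_l=0$. These arise from discretizing the first and the second integral in (1), respectively.

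## III. Actor Step with Numerical Quadrature

Replacing $\Lambda_0$ by $\Lambda$ gives the actor step
$$\theta^i_{t+1}=\theta^i_t+\beta_t\,\sigma^{-1}\Psi^i(s_t)^\top\Lambda\big[x\mapsto Q(s_t,\Psi^i(s_t)\theta^i_t+\sigma x,a_t^{-i})\big]. \tag{3}$$
Agent $i$ needs its teammates' actions but not their policies. We write $F(\theta)$ for the mean direction of the joint update. All rules give the same update when the critic is quadratic.

A *one-state problem* has a single state and $\Psi=I$. Its exact critic is the team reward, up to a constant. We say that the iterates *cycle* if their images under some linear map to the plane eventually stay in a compact annulus and wind around it infinitely many times.

## IV. Convergence Results

In this section, we state the results. The proofs are given in Section V.

**Assumption 1.** *The states are i.i.d. The matrix $\Psi(s)$ is bounded and $\mathbb E[\Psi^\top\Psi]\succ0$. The critic is fixed, $Q(s,0)$ and $\nabla_aQ(s,0)$ are bounded, and $Q(s,\cdot)$ is $C^2$ with*
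$$\mu I\preceq-\nabla_a^2Q\preceq\kappa\mu I,\qquad \mu>0,\ \kappa>1.$$

**Assumption 2.** *The stepsizes are $\beta_t=\beta_0(t+1)^{-p}$, with $\beta_0>0$ and $1/2<p\le1$.*

All problems below, including the counterexamples, satisfy these assumptions. Let $J(\theta)=\mathbb E\,Q(s,a)$. This is the average return when $Q$ is the team reward and the states are exogenous. It is the policy-improvement objective when $Q$ is a frozen critic and the states are replayed.

**Theorem 1.** *[Exact Threshold] Let $\Lambda$ be any rule.*

*(i) If $\kappa\le\kappa^*(\Lambda)$, then for every $N$ and every problem, the iterates (3) converge almost surely (a.s.). The limit satisfies*
$$\max J-J(\theta_\infty)\le\tfrac18(\|\Lambda\|^2-1)(\kappa-1)^2\mu\sigma^2cN.$$

*(ii) If $\kappa>\kappa^*(\Lambda)$, there is $b>0$ with the following property. For every sufficiently large $N$, there is a smooth one-state problem on which, from every initial point, the iterates a.s. cycle and*
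$$\liminf_{t\to\infty}\,[\max J-J(\theta_t)]\ge b\,\mu\sigma^2N.$$

Thus the loss per agent on the cycle does not vanish as the team grows. Since the stepsizes tend to zero, the cycle is not caused by overshooting.

**Theorem 2.** *[Finite Rules]*

*(i) A finite rule has $\kappa^*=1$ if some $W_l\ne0$, or if $c\ge2$.*

*(ii) For $c=1$, the supremum of $\kappa^*$ over value rules with $m\ge2$ nodes is $\Theta(m^2)$.*

The two integrals in (1) are equal, but only the first has a discretization that works for all team sizes, and it needs $\Theta(\sqrt\kappa)$ nodes. For vector actions, neither does. An agent can recover the scalar guarantee by integrating over one coordinate at a time and leaving its other coordinates at their sampled values.

We next ask how many agents are needed to break the closed form of [1, Corollary 1].

**Theorem 3.** *[Critical Team Size] Let $\Lambda q=\nabla q(0)$ and*
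$$N_\kappa=\Big(\frac{\kappa+1}{\kappa-1}\Big)^{2+4/c}.$$
*There is a constant $C$, depending only on $c$, such that the following hold. If $N\le N_\kappa/C$, the iterates converge a.s. on every problem. If $N\ge CN_\kappa$, they cycle a.s. from every initial point on some smooth one-state problem.*

For scalar actions, the tolerated condition number is therefore $1+\Theta(N^{-1/6})$.

Finally, one might hope to rescue gradient rules by adding nodes as the team grows. The next result gives the exact limit of this remedy for the mean dynamics.

**Theorem 4.** *[Gradient Rules at a Fixed Team Size] Consider one-state problems with $c=1$ and $N\ge3$, and put*
$$\kappa_N=\frac{2\sqrt N}{\sqrt N-\sqrt2}.$$

*(i) If $\kappa<\kappa_N$, there is a finite gradient rule for which every solution of $\dot\theta=F(\theta)$ converges, on every problem.*

*(ii) If $\kappa>\kappa_N$, then for every finite gradient rule there is a smooth problem on which almost every solution fails to converge.*

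## V. Proofs

### A. Tools and Normalization

We use four known facts.

**(F1)** [13] Suppose nonnegative adapted sequences satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+b_t)V_t+b_t-Y_t$, with deterministic summable $b_t\ge0$. Then a.s. $V_t$ converges and $\sum_tY_t<\infty$.

**(F2)** [14, Sections 4–5] Let $u_{t+1}=u_t+\beta_t(F(u_t)+e_t)$ be bounded, with $F$ Lipschitz, $e_t$ bounded martingale differences, and $\beta_t$ as in Assumption 2. Then a.s. its limit set is compact, invariant and internally chain transitive for $\dot u=F(u)$. In particular, if it meets a compact set that the flow maps into its own interior at all positive times, it lies in that set.

**(F3)** [15, Theorem 1] In the setting of (F2), let $F$ be smooth, and let $u^*$ be a zero at which $DF$ has an eigenvalue with positive real part. Suppose $\mathbb E[(\ell\cdot e_t)^+\mid\mathcal F_t]$ is bounded away from zero over unit vectors $\ell$ whenever $u_t$ is near $u^*$. Then $\mathbb P(u_t\to u^*)=0$.

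**(F4)** [16], [17] Let $F$ be a $C^1$ field on $\mathbb R^N$ that points inward on all large spheres. If the two largest eigenvalues of $DF+DF^\top$ have negative sum everywhere, then every solution converges to an equilibrium.

Dividing actions and parameters by $\sigma$, and $Q$ by $\mu\sigma^2(\kappa+1)/2$, changes only $\beta_0$. Until Section V-F we therefore take $\sigma=1$ and
$$Q=-\tfrac12|a|^2+f,\qquad\|\nabla_a^2f\|\le\tau:=\frac{\kappa-1}{\kappa+1}.$$
The condition $\kappa\le\kappa^*(\Lambda)$ becomes $\tau\|\Lambda\|\le1$. Suppressing the state, define
$$G^i(\eta)=\int\nu(dx)\,\mathbb E\,\nabla_if(\eta^i+x,\eta^{-i}+\xi^{-i}),$$
and let $G_0$ be the same map for $\Lambda_0$. Exactness on quadratics gives
$$F(\theta)=\mathbb E\,\Psi^\top[G(\Psi\theta)-\Psi\theta].$$
The same formula with $G_0$ gives $\nabla J$. The difference $G-G_0$ is bounded, because the two rules agree on linear functions and $\nabla f$ is Lipschitz.

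Let $\mathcal H$ be the set of $h\in\mathcal C$ with $\int h\,d\gamma=0$, $\int\nabla h\,d\gamma=0$ and $\int|\nabla h|^2d\gamma=1$.

**Lemma 1.** *We have $\|\Lambda\|^2=1+\sup_{h\in\mathcal H}|\Lambda h|^2$. The supremum may be restricted to sums of an affine function and a $C_c^\infty$ function.*

*Proof.* Write $q=\mathrm{const}+v\cdot x+bh$ with $h\in\mathcal H$. Then $\int|\nabla q|^2d\gamma=|v|^2+b^2$ and $\Lambda q=v+b\Lambda h$. Maximizing over $(v,b)$ gives the identity. Truncation and mollification approximate $\nabla h$ pointwise under a common linear bound. Dominated convergence, followed by recentering and rescaling, gives the second claim. ∎

**Lemma 2.** *If $G$ is nonexpansive in every state, then $\theta_t$ converges a.s. to a zero of $F$.*

*Proof.* Let $\Delta$ be the increment of $G-\mathrm{Id}$ from $\eta'$ to $\eta$. Nonexpansiveness says that $\Delta\cdot(\eta-\eta')\le-|\Delta|^2/2$. Since $\Psi$ is bounded, for some $b>0$,
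$$(F(\theta)-F(\theta'))\cdot(\theta-\theta')\le-b|F(\theta)-F(\theta')|^2.$$
As $J$ is strongly concave and $F-\nabla J$ is bounded, $F$ points inward on large spheres and so has a zero.

The update direction has conditional second moment $O(1+|\theta_t|^2)$. By (F1), $|\theta_t-\theta^*|$ converges a.s. for each zero $\theta^*$, and $\sum_t\beta_t|F(\theta_t)|^2<\infty$. Hence a subsequence tends to a zero. Using a countable dense set of zeros, we see that a.s. the distances to all zeros converge. So the whole sequence converges. ∎

### B. Proof of Theorem 1(i)

Put $D(\xi)=f(\eta+\xi)-f(\eta'+\xi)$ and $D_i(x)=\mathbb E[D\mid\xi^i=x]$. By Jensen's inequality,
$$|G(\eta)-G(\eta')|^2=\sum_i|\Lambda D_i|^2\le\|\Lambda\|^2\sum_i\mathbb E|\nabla_iD|^2\le\|\Lambda\|^2\tau^2|\eta-\eta'|^2.$$
Lemma 2 gives convergence.

If $\nabla q$ is $\tau$-Lipschitz, then $\int|\nabla q-\Lambda_0q|^2d\gamma\le\tau^2c$. Lemma 1 therefore gives $|G-G_0|^2\le(\|\Lambda\|^2-1)\tau^2cN$. At a zero $\theta$ of $F$, strong concavity gives, with $\Delta=\Psi(\theta'-\theta)$,
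$$J(\theta')-J(\theta)\le\mathbb E\Big[(G_0-G)(\Psi\theta)\cdot\Delta-\frac{1-\tau}2|\Delta|^2\Big]\le\frac{(\|\Lambda\|^2-1)\tau^2cN}{2(1-\tau)}.$$
Restoring the units proves the bound. ∎

### C. Proof of Theorem 1(ii)

We couple the average action of a group with its average of $h(a^j)$, where $h$ nearly attains the supremum in Lemma 1. Shifting the policies does not change the mean of the second average to first order, but the rule tells every agent that it does. These errors add up across the group. We keep track of the constants for use in Theorem 3.

**Proposition 1.** *Fix $\Lambda$ and $K\ge1$. Let $h\in\mathcal H$ be an affine function plus a $C_c^\infty$ function. Suppose $1\le A\le B$ and*
$$|\nabla h|\le A,\quad\|\nabla^2h\|\le B,\quad A\|\nabla^3h\|\le B^2,\quad\tau A\le K,\quad\tau\sqrt{1+|\Lambda h|^2}\ge1+\tfrac1K.$$
*There is $C=C(\Lambda,K)$ such that, for every $N\ge CB^2$, some smooth one-state problem has the following property. From every initial point, a.s. the iterates cycle and*
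$$\liminf_t|\theta_t-\arg\max J|^2\ge N/(CB^2).$$

If $\tau\|\Lambda\|>1$, Lemma 1 supplies such $h,A,B,K$, independent of $N$. Theorem 1(ii) then follows from the strong concavity of $J$.

*Proof.* Write $\Lambda h=\chi e$ with $|e|=1$ and $\chi>0$. Put $\rho=\sqrt{1+\chi^2}$ and $\varepsilon=1/(20K)$. All constants depend only on $\Lambda$ and $K$. Let $\omega>0$ be a small constant, chosen after all the others. Set $\delta=\omega/B$ and assume $n:=\lfloor N/2\rfloor\ge B^2/\omega^4$. Then
$$\delta B=\omega,\qquad\frac1{\delta\sqrt n}\le\omega,\qquad\frac A{\sqrt n}\le\omega. \tag{4}$$

*Step 1: the reward.* Let $R$ be the planar rotation by the angle $\varepsilon$. For $z,y\in\mathbb R^2$, define
$$\Phi(z,y)=\frac{1-4\varepsilon}\rho\,\lambda(|(z,y)|)\Big[\frac{|z|^2-|y|^2}2+\chi\,y^\top Rz\Big].$$
Here $\lambda:[0,\infty)\to[0,1]$ is smooth, nonincreasing, compactly supported and equal to one on $[0,1]$. The Hessian of the bracket is $\rho$ times an orthogonal matrix. Let $\lambda$ vary slowly in $\log r$, so that $|r\lambda'|+|r^2\lambda''|$ is small enough to give $\|\nabla^2\Phi\|\le(1-4\varepsilon)(1+\varepsilon)$. The derivatives of $\Phi$ up to order three are $O(1)$.

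Choose two disjoint groups of $n$ agents, and write $\langle\cdot\rangle_k$ for the average over group $k$. Define $U=(z,y)$ and $W=(p,w)$ in $\mathbb R^4$ by
$$z_k=\frac{\langle e\cdot a^j\rangle_k}\delta,\quad y_k=\frac{\langle h(a^j)\rangle_k}\delta,\quad p_k=\langle e\cdot\nabla h(a^j)\rangle_k,\quad w_k=\langle|\nabla h(a^j)|^2\rangle_k-1.$$
Let $\zeta:\mathbb R^4\to[0,1]$ be smooth and supported in $|W|\le\varepsilon$, with $\zeta(0)=1$. Set
$$f(a)=\tau n\delta^2\,\Phi(U)\,\zeta(W).$$

The gradients of $z_k$ and $y_k$ have Gram matrix
$$\frac1{n\delta^2}\begin{pmatrix}1&p_k\\p_k&1+w_k\end{pmatrix}.$$
So, where $|W|\le\varepsilon$, we have $\|DU\|^2\le(1+2\varepsilon)/(n\delta^2)$. There we also have $\|DW\|=O(B/\sqrt n)$. The components of $U$ and $W$ have block-diagonal Hessians, of norms $O(B/(n\delta))$ and $O(B^2/n)$ respectively. The chain rule gives
$$\|\nabla^2f\|\le\tau\big[(1+2\varepsilon)(1+\varepsilon)(1-4\varepsilon)+O(\omega)\big]\le\tau(1-\varepsilon/2).$$

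*Step 2: the mean field.* For an agent $i$ in group $k$,
$$\begin{aligned}\delta^{-1}\nabla_if={}&\tau\zeta(W)\big[\partial_{z_k}\Phi(U)\,e+\partial_{y_k}\Phi(U)\nabla h(a^i)\big]\\&+\tau\delta\,\Phi(U)\nabla^2h(a^i)\big[\partial_{p_k}\zeta(W)\,e+2\partial_{w_k}\zeta(W)\nabla h(a^i)\big].\end{aligned} \tag{5}$$
This is $O(1)$, because $\tau A\le K$. Let $C_0$ be a constant strictly larger than the suprema of its integrals in $a^i$ against translates of $\nu$ and $\gamma$.

Write $\theta=\delta u$, $|u|_\infty=\max_i|u^i|$ and $\mathcal D=\{|u|_\infty\le C_0+1\}$. Let $\Pi u=(\langle e\cdot u^j\rangle_k)_{k=1,2}$. Let $(Lz)^i=z_ke$ for $i$ in group $k$, and $(Lz)^i=0$ for a leftover agent. We claim that on $\mathcal D$,
$$\delta^{-1}F(\delta u)=-u+LX(\Pi u)+\mathrm{err}(u),\qquad X(z)=\tau(\nabla_z\Phi+\chi\nabla_y\Phi)(z,0), \tag{6}$$
where $\mathrm{err}$ and its Jacobian are $O(\omega)$ in $|\cdot|_\infty$ and the associated operator norm.

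To prove this, fix $i$ and $x$. Put $a^i=\delta u^i+x$, and $a^j=\delta u^j+\xi^j$ for $j\ne i$. Let $\partial$ denote differentiation in $u$ along a vector $v$ with $|v|_\infty\le1$. For $j\ne i$, Taylor's formula and $h\in\mathcal H$ give
$$\mathbb Eh(a^j)=O(\delta\omega),\qquad\mathbb E\nabla h(a^j)=O(\omega),\qquad\mathbb E|\nabla h(a^j)|^2=1+O(\omega).$$
Also $\operatorname{Var}h(a^j)=O(1)$ by the Gaussian Poincaré inequality, and $\operatorname{Var}|\nabla h(a^j)|^2=O(A^2)$.

Each component of $U$, $W$ and $\partial U$ is an average of independent terms. Its standard deviation is therefore $O(1/(\delta\sqrt n)+A/\sqrt n)$. The term of agent $i$ contributes $O(A(1+|x|)/(n\delta)+A^2/n)$. By (4),
$$\mathbb E|U-(\Pi u,0)|+\mathbb E|W|+\mathbb E|\partial U-(\Pi v,0)|=O(\omega(1+|x|)). \tag{7}$$

Where $|W|\le\varepsilon$, we have $\partial U=O(1)$, $\partial W=O(\omega)$ and $\partial\nabla h(a^i)=O(\omega)$. Hence the second line of (5) and its derivative are $O(\omega)$. So are the terms obtained by differentiating $\zeta(W)$ or $\nabla h(a^i)$ in the first line.

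In the remaining terms, (7) lets us replace $U,W,\partial U$ by $(\Pi u,0),0,(\Pi v,0)$. We can also replace $\nabla h(a^i)$ by $\nabla h(x)$, at cost $O(\omega)$. Integrating against $\nu$, with $\nu(\mathbb R^c)=I$ and $\Lambda h=\chi e$, proves (6).

*Step 3: the flow.* Identify $\mathbb R^2$ with $\mathbb C$ and put $r=|z|$. Then
$$X(z)=\big[\alpha\lambda(r)+\alpha_0r\lambda'(r)\big]z,\qquad\alpha=\frac{\tau(1-4\varepsilon)}\rho\big(1+\chi^2\exp(\mathrm i\varepsilon)\big),$$
with $\alpha_0=\tau(1-4\varepsilon)/(2\rho)>0$. Since $\rho\ge\tau\rho\ge1+1/K$ and $\chi=O(A)$, we have
$$\operatorname{Re}\alpha\ge1+\frac1{2K},\qquad\operatorname{Im}\alpha\ge\frac1C,\qquad|\alpha|\le C.$$

The field (6) points into $\mathcal D$. Inside $\mathcal D$, the projection $z=\Pi u$ obeys $\dot z=-z+X(z)+O(\omega)$. Choose $r_1>1$ with $\lambda(r_1)=1/(2\operatorname{Re}\alpha)$. For small $\omega$,
$$\dot r>0\ \text{ if }\tfrac12\le r\le1,\qquad\dot r<0\ \text{ if }r\ge r_1,\qquad\frac d{dt}\arg z\ge\frac1C\ \text{ if }\tfrac12\le r\le r_1. \tag{8}$$
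Thus $r\le r_1$ on every compact invariant subset of $\mathcal D$. The field has a zero $u^*\in\mathcal D$ by Brouwer's theorem, and (8) forces $r<1/2$ there.

On the convex set $\mathcal D_0=\mathcal D\cap\{r\le1\}$, the field is $Mu+\mathrm{err}(u)$ with $M=-I+L\alpha\Pi$. This matrix acts as $\alpha-1$ on the range of $L$ and as $-1$ on $\ker\Pi$. The projection $L\Pi$ has norm at most one in $|\cdot|_\infty$. By variation of constants, every solution of $\dot v=Mv+g$ that is bounded on $\mathbb R$ satisfies $\sup|v|_\infty\le C\sup|g|_\infty$.

Applying this to $v=u-u^*$ gives $\sup|v|_\infty\le C\omega\sup|v|_\infty$. So $u^*$ is the only complete orbit in $\mathcal D_0$. Moreover, the resolvent of $M$ is $O(1)$ on the imaginary axis. The Jacobian $M+O(\omega)$ at $u^*$ therefore retains two eigenvalues with positive real part.

*Step 4: the noise.* Let $\theta^*=\delta u^*$, and let $M_{\rm off}$ be $DF(\theta^*)$ with its diagonal blocks set to zero. We may assume that $M_{\rm off}$ is invertible. To arrange this, add to $f$ the function
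$$\varepsilon_1\sum_{i<j}S(a^i-\theta^{*i})\cdot S(a^j-\theta^{*j}),\qquad S(x)=\big(\sin(\varepsilon_2x_l)/\varepsilon_2\big)_{l\le c}.$$
The point $\theta^*$ remains a zero, since $\mathbb ES(\xi^j)=0$. The matrix $M_{\rm off}$ changes by $\varepsilon_1(\mathbf 1\mathbf 1^\top-I)\otimes T$, where $T\to I$ as $\varepsilon_2\to0$. Fix $\varepsilon_2$ so that $T$ is invertible. The new determinant is a nonzero polynomial in $\varepsilon_1$, so all small $\varepsilon_1>0$ work. We take $\varepsilon_1$ small enough to preserve the preceding conclusions and the bound $\|\nabla^2f\|\le\tau$.

The update noise $e(\theta,\xi)$ is bounded, and its $i$th block does not depend on $\xi^i$. Gaussian integration by parts gives $\mathbb E[e(\theta^*,\xi)\xi^\top]=M_{\rm off}$. So for every unit vector $\ell$, the centered variable $\ell\cdot e(\theta^*,\xi)$ is not a.s. zero. Continuity and compactness give the hypothesis of (F3). Hence $\mathbb P(\theta_t\to\theta^*)=0$.

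*Step 5: the iterates.* We have $u_{t+1}=(1-\beta_t)u_t+\beta_tg_t$ with $|g_t|_\infty\le C_0$. So the iterates are bounded, and their limit set $\Omega$ lies in $\mathcal D$.

By (8), the flow maps $\mathcal D\cap\{r\ge1/2\}$ into its interior. By (F2), $\Omega$ either lies in this set or misses it. In the second case $\Omega=\{u^*\}$ by Step 3, which has probability zero. Hence a.s. $1/2\le r\le r_1$ on $\Omega$.

Each late increment of $\arg\Pi u_t$ is then at least $\beta_t/C$, up to a martingale difference of size $O(\beta_t)$ and a remainder $O(\beta_t^2)$. Both corrections have convergent sums. So the angle tends to infinity and the iterates cycle.

Finally, $u^{\rm opt}=\delta^{-1}\arg\max J$ lies in $\mathcal D$. Repeat Step 2 with $\gamma$ in place of $\nu$, using $\Lambda_0h=0$. It shows that $z=\Pi u^{\rm opt}$ satisfies $z=\tau\nabla_z\Phi(z,0)+O(\omega)$. Since $|\nabla_z\Phi(z,0)|\le(1-\varepsilon)|z|$, we get $|z|\le1/4$ for small $\omega$. As $|v|^2\ge n|\Pi v|^2$ for every $v$,
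$$\liminf_t|\theta_t-\arg\max J|^2\ge\frac{n\delta^2}{16}=\frac{n\omega^2}{16B^2}.\qquad∎$$

### D. Proof of Theorem 2

(i) If $W_l\ne0$, choose $S\in C_c^\infty$ with $W_l\nabla S(0)\ne0$, and let $q_\epsilon(x)=\epsilon S((x-x_l)/\epsilon)$. As $\epsilon\to0$, we have $\Lambda q_\epsilon\to W_l\nabla S(0)$ and $\int|\nabla q_\epsilon|^2d\gamma\to0$. So $\|\Lambda\|=\infty$.

If all $W_l$ vanish, then some $w_l\ne0$. For $c\ge2$, points have zero capacity. That is, there are smooth $q$ supported near $x_l$ with $q(x_l)=1$ and $\int|\nabla q|^2dx$ arbitrarily small. Again $\|\Lambda\|=\infty$.

(ii) Value rules are the maps $\Lambda q=\int pq'\,dx$, where $p$ is a compactly supported step function with jumps at the nodes, integral one and first moment zero. Let $\varphi$ be the density of $\gamma$. By duality in $L^2(\gamma)$,
$$\|\Lambda\|^2=\int\frac{p^2}\varphi\,dx=1+\mathcal E,\qquad\mathcal E=\int\frac{(p-\varphi)^2}\varphi\,dx. \tag{9}$$
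Hence $4/\mathcal E\le\kappa^*\le2+4/\mathcal E$.

The nodes cut $[1,2]$ into at most $m+1$ intervals, and $|\varphi'|$ is bounded below there. An interval of length $\ell$ contributes at least $\ell^3/C$ to $\mathcal E$. So $\mathcal E\ge1/(Cm^2)$.

Conversely, put the nodes at the $l/(m+1)$ quantiles of the standard Cauchy law. On each resulting cell, let $p_0$ be the infimum of $\varphi$ over that cell. We claim that
$$0\le1-p_0(x)/\varphi(x)\le2\pi(1+|x|)^3/m.$$
It suffices to consider the case where the right side is below one. Then $\ell=2\pi(1+|x|)^2/m<1$, and both $[x-\ell,x]$ and $[x,x+\ell]$ have Cauchy mass at least $1/m$. The cell of $x$ thus lies within distance $\ell$ of $x$, where $|(\log\varphi)'|\le1+|x|$. This proves the claim. For large $m$, the symmetric function $p=p_0/\int p_0$ therefore has $\mathcal E\le C/m^2$. For bounded $m$, it is enough that $\kappa^*\ge1$. ∎

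### E. Proof of Theorem 3

Fix $\eta$ and a unit vector $v$. We have
$$(DG\,v)^i=\mathbb E[\nabla^2_{ii}f(\eta^i,a^{-i})]\,v^i+g_i(0),$$
where, by Gaussian integration by parts,
$$g_i(x):=\sum_{j\ne i}\mathbb E[\nabla^2_{ij}f(\eta^i+x,a^{-i})]\,v^j=\mathbb E\big[(v^{-i}\cdot\xi^{-i})\nabla_if(\eta^i+x,a^{-i})\big].$$
The first expression gives $b_i:=|g_i(0)|/\tau\le1$. The second shows that $g_i$ is $\tau$-Lipschitz. Thus $|g_i|\ge\tau b_i/2$ on the ball of radius $b_i/2$, and
$$\int|g_i|^2d\gamma\ge\tau^2b_i^{c+2}/C.$$

On the other hand, $g_i(\xi^i)$ is the conditional mean of $(\nabla^2f\,v)^i-\nabla^2_{ii}f\,v^i$ given $\xi^i$, with the Hessian evaluated at $\eta+\xi$. So $\sum_i\int|g_i|^2d\gamma\le4\tau^2$, and hence $\sum_ib_i^{c+2}\le C$. Hölder's inequality gives
$$\|DG\|\le\tau+\tau\Big(\sum_ib_i^2\Big)^{1/2}\le C\tau N^{c/(2c+4)}.$$
This is at most one when $N\le N_\kappa/C$, after enlarging $C$. Lemma 2 then applies.

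For the converse, fix $S\in C_c^\infty$ with $\nabla S(0)\ne0$. The gradient of $\epsilon S(x/\epsilon)$ has Gaussian mean $O(\epsilon^c)$ and $L^2(\gamma)$ norm of order $\epsilon^{c/2}$. Subtract an affine function and normalize to obtain $h\in\mathcal H$. For small $\epsilon$, it satisfies $|\Lambda h|\ge\epsilon^{-c/2}/C_1$ and the derivative bounds of Proposition 1, with
$$A=C_1\epsilon^{-c/2},\qquad B=C_1\epsilon^{-1-c/2}.$$
Take $\epsilon^{c/2}=\tau/C_2$, with $C_2\ge2C_1$ large. Then $\tau|\Lambda h|\ge2$, $\tau A=C_1C_2=:K$, and $B^2=O(N_\kappa)$. Proposition 1 completes the proof. ∎

### F. Proof of Theorem 4

Here we normalize $\sigma=\mu=1$, and write $e_i$ for the coordinate vectors. Put $\vartheta=(\sqrt N-\sqrt2)/(\sqrt N+\sqrt2)$, so that $\kappa_N=1+1/\vartheta$.

(i) Let $\nu$ be a finitely supported probability measure with mean zero, within Wasserstein-1 distance $\epsilon$ of $\gamma$. Constants may depend on $N$ and $\kappa$. Put $B=-\nabla^2Q-I$, so that $0\preceq B\preceq(\kappa-1)I$. Let $B^i(x)=\mathbb EB(\theta^i+x,a^{-i})$ and $\bar B=\mathbb EB(\theta+\xi)$.

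As in Section V-E, integration by parts shows that every entry of $B^i$ except the $(i,i)$ entry is $(\kappa-1)$-Lipschitz. Hence there are numbers $d_i$ with
$$0\preceq\int B^id\nu=\bar B-d_ie_ie_i^\top+O(\epsilon),\qquad DF=-I-\bar B+\operatorname{diag}(d_i)+O(\epsilon). \tag{10}$$

Let $P$ be any orthogonal projection of rank two, and put $p_i=P_{ii}$. Define
$$\Delta=\operatorname{diag}\Big(\frac{\sqrt{p_i}}{1+\sqrt{p_i}}\Big),\qquad Y=P+\Delta(I-P).$$
Then $Y_{ii}=\sqrt{p_i}$ and $YY^\top=P+\Delta(I-P)\Delta$. Test the $i$th inequality in (10) on the $i$th column of $Y$, and sum over $i$:
$$\sum_id_ip_i\le\operatorname{tr}(\bar BP)+(\kappa-1)\sum_ip_i\frac{1-\sqrt{p_i}}{1+\sqrt{p_i}}+O(\epsilon).$$
The last summand is concave in $p_i$, because its derivative $(1-u-u^2)/(1+u)^2$ decreases in $u=\sqrt{p_i}$. Since $\sum_ip_i=2$, the last sum is at most $2\vartheta$. Therefore, for small $\epsilon$,
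$$\operatorname{tr}(P\,DF)\le-2+2(\kappa-1)\vartheta+O(\epsilon)<0,$$
uniformly in $P$, $\theta$ and $Q$. Now (F4) applies.

(ii) Choose $K\in(1/\vartheta,\kappa-1)$ and put $u=\sqrt{2/N}$. Define
$$P_{ij}=\frac2N\cos\frac{2\pi(i-j)}N,\qquad T_{ij}=\frac2N\sin\frac{2\pi(i-j)}N,\qquad H=I+K(I-P)+\frac{Ku}{1+u}P.$$
The matrix $P$ is a projection of rank two. The skew matrix $T$ rotates its range by a right angle and vanishes on the complement.

The smallest eigenvalue of $H$ is $d_0=1+Ku/(1+u)$. Since $K\vartheta>1$, we can fix $d_1\in(d_0,K/(1+u))$. The diagonal entries of $(H-I)^{-1}$ equal $(1+u)/K$. So there is $y_0\in(0,1)$ such that
$$H-ye_ie_i^\top\text{ has its spectrum in }(1,\kappa)\text{ for all }i\text{ and all }y\in[-y_0d_1,d_1]. \tag{11}$$

We need the following functions.

- Take $S\in C_c^\infty$ with $S'(0)=0$, $S''(0)=1$ and $-y_0\le S''\le1$.
- Take $g_1,g_2\in C_c^\infty$ on which $(\Lambda g,\int g\,d\gamma,\int g'd\gamma)$ equals $(1,0,0)$ and $(0,0,1)$, respectively. They exist because the three functionals are linearly independent.
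- Take a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes near the nodes, with $1-\zeta$ compactly supported.

Set $\bar d=d/(\int\zeta\,d\gamma)^{N-1}$ and
$$Q(a)=-\tfrac12a^\top Ha+b\sum_{i\ne j}T_{ij}g_1(a^i)g_2(a^j)+\bar d\,\epsilon^2\sum_{i,l}S\Big(\frac{a^i-x_l}\epsilon\Big)\prod_{j\ne i}\zeta(a^j).$$
The parameters are chosen in this order: $b>0$ small; $d>d_0$ close to $d_0$; $\zeta$ such that $\bar d\le d_1$; and $\epsilon$ small.

For small $\epsilon$, terms of the last sum with different $i$ have disjoint supports. At each point, its Hessian is therefore $ye_ie_i^\top+O(\epsilon)$ for some $i$ and $y$ as in (11). So $Q$ satisfies Assumption 1.

The middle sum contributes a Lipschitz field that vanishes at zero and has Jacobian $bT$ there. Thus $F(\theta)=-H\theta+O(b|\theta|)+O(\epsilon)$, and all zeros lie in a ball $|\theta|\le C\epsilon$. On this ball, the last sum contributes
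$$\bar d\,\epsilon\,S'(\theta^i/\epsilon)\prod_{j\ne i}\mathbb E\zeta(\theta^j+\xi^j)$$
to $F^i$. Consequently $F(0)=0$, and on the ball
$$DF(\theta)=-H+bT+d\operatorname{diag}\big(S''(\theta^i/\epsilon)\big)+O(\epsilon).$$

Consider the compact convex set of matrices $-H+bT+d_0D$, with $D$ diagonal and $\|D\|\le1$. A null vector $v$ of such a matrix satisfies
$$v^\top(H-d_0I)v+d_0v^\top(I-D)v=0.$$
Both terms are nonnegative, so $v$ is in the range of $P$ and $Dv=v$. Then $Tv=0$, which forces $v=0$.

For $d$ close to $d_0$ and small $\epsilon$, every average of $DF$ over the ball is therefore invertible. So zero is the only equilibrium. Up to $O(\epsilon)$, its eigenvalues are $d-d_0\pm\mathrm ib$ and $d-1-K<0$. It is hyperbolic, and its stable manifold has codimension two and hence measure zero. ∎

## VI. Numerical Examples

The table evaluates (9) for several scalar rules. For a Gauss–Hermite value rule, $p$ is the zero-bias density [18] of the discrete Gauss–Hermite law.

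| Rule | Norm | Threshold $\kappa^*$ |
|---|---|---|
| Gradient at the mean | $\infty$ | 1 |
| Gauss–Hermite gradients, any number of nodes | $\infty$ | 1 |
| Gauss–Hermite values, 2 nodes | 1.224 | 9.9 |
| Gauss–Hermite values, 3 nodes | 1.153 | 14.1 |
| Central difference at $\pm1.5$ | 1.136 | 15.7 |
| Gauss–Hermite values, 5 nodes, as in [4] | 1.089 | 23.5 |
| Exact EPG | 1 | $\infty$ |

Theorem 4 gives $\kappa_3\approx10.9$, $\kappa_8=4$ and $\kappa_{18}=3$, and $\kappa_N$ decreases to 2. Thus three agents and a condition number of 11 already defeat every finite gradient rule.

## VII. Conclusions

We have shown that one norm decides whether a quadrature rule for the multi-agent EPG converges on all strongly concave team problems with a given condition number. Rules that coincide on quadratic critics can differ completely by this measure. With scalar actions, $\Theta(\sqrt\kappa)$ critic values serve teams of any size, while no fixed number of gradients does. The counterexamples already occur in one-state problems. Extending the positive results to a learned critic with action-dependent transitions remains open.

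## References

[1] K. Zhang, Z. Yang, and T. Başar, "Networked multi-agent reinforcement learning in continuous spaces," in *IEEE Conference on Decision and Control*, 2018.

[2] K. Ciosek and S. Whiteson, "Expected policy gradients for reinforcement learning," *Journal of Machine Learning Research*, vol. 21, 2020.

[3] R. Lowe, Y. Wu, A. Tamar, J. Harb, P. Abbeel, and I. Mordatch, "Multi-agent actor-critic for mixed cooperative-competitive environments," arXiv:1706.02275, 2017.

[4] M. K. Titsias, "Local expectation gradients for doubly stochastic variational inference," arXiv:1503.01494, 2015.

[5] A. Grosnit, D. Cai, and L. Wynter, "Decentralized deterministic multi-agent reinforcement learning," arXiv:2102.09745, 2021.

[6] J. G. Kuba et al., "Settling the variance of multi-agent policy gradients," arXiv:2108.08612, 2021.

[7] B. Peng et al., "FACMAC: Factored multi-agent centralised policy gradients," in *Advances in Neural Information Processing Systems*, 2021.

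[8] Z. Zhang, S. Tang, M. Imani, and T. Lan, "Metric-gradient projection for stable multi-agent policy learning," arXiv:2605.18809, 2026.

[9] E. Mazumdar, L. J. Ratliff, M. I. Jordan, and S. S. Sastry, "Policy-gradient algorithms have no guarantees of convergence in linear quadratic games," in *International Conference on Autonomous Agents and Multiagent Systems*, 2020.

[10] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[11] A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, "A theoretical and empirical comparison of gradient approximations in derivative-free optimization," arXiv:1905.01332, 2019.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[13] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971, pp. 233–257.

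[14] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, 1999, pp. 1–68.

[15] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, pp. 698–712, 1990.

[16] R. A. Smith, "Some applications of Hausdorff dimension inequalities for ordinary differential equations," *Proceedings of the Royal Society of Edinburgh A*, vol. 104, pp. 235–259, 1986.

[17] M. Y. Li and J. S. Muldowney, "On R. A. Smith's autonomous convergence theorem," *Rocky Mountain Journal of Mathematics*, vol. 25, 1995.

[18] L. Goldstein and G. Reinert, "Stein's method and the zero bias transformation with application to simple random sampling," *Annals of Applied Probability*, vol. 7, pp. 935–952, 1997.
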